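\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,fullpage,paralist,algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hfill$\blacksquare$\medskip}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conditional Dense Linear Regression with Varying Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conditional linear regression, some unknown segment of a population,
described by a $k$-DNF on $n$ attributes, admits an accurate linear rule, and we
must find a segment of similar size on which we can predict about as well. Known
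algorithms need the rule to have constant sparsity, make assumptions about the
regression variables, or recover only an $n^{-k}$ fraction of the segment. We
remove all three restrictions by letting the coefficients depend on the
attributes and describing the segment by a learned score. For every bounded
distribution, we recover a $1-\gamma$ fraction of the probability in polynomial
time, with squared error within a factor $\tilde{O}(n^{k/4})$ of the best. When
the attributes are independent, with arbitrary biases, the factor is $1+\gamma$,
and the time remains polynomial in the inverse of the segment's probability and
of its error. A single model achieves these guarantees against all segments at
once.
\end{abstract}

\section{Introduction}

A linear model that fails on a population as a whole may still be accurate on a
part of it. Juba~\cite{juba17} formalized the search for such a part as
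{\em conditional linear regression}. Each example has Boolean attributes
$x\in\{0,1\}^n$, regression variables $y\in\bbR^d$, and a target $z$. We are
promised that some $k$-DNF $c(x)$ has probability at least $\mu$ and that some
linear rule predicts $z$ from $y$ with error $\epsilon$ given $c$. We are told
neither the condition nor the rule.

Juba solved this problem for rules of constant sparsity under the sup norm. For
ordinary least squares, with dense rules and expected error, his algorithm finds
a condition of probability only $\Omega(\mu/n^k)$, with error $O(n^k\epsilon)$.
He posed the recovery of probability $(1-\gamma)\mu$ as the main challenge, and
pointed to the blow-up in the error as a second defect. The two are entangled.
Methods that limit the blow-up need to know the loss of each example, so they
need the rule. Sparse rules can be enumerated, but dense ones cannot.

\subsection{Our results}

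We address both defects, with a more flexible output. We return a coefficient
vector $a(x)$ that depends on the attributes, and predict $\ip{a(x)}{y}$. Some
relaxation of this kind is unavoidable, since the challenge is NP-hard for a
single vector (Section~\ref{sec:def}). Our condition is not a $k$-DNF. It accepts
the points on which a learned score $v(x)$ is below a threshold, breaking ties at
random. Throughout, $k$ is a constant and the data and the promised rule are
bounded.

\begin{theorem}[Arbitrary distributions]\label{thm:any}
Suppose that some $k$-DNF of probability at least $\mu$ admits a linear rule with
conditional squared error at most $\epsilon$. Then in time
$\poly(n^k,d,1/\mu,1/\epsilon,1/\gamma,\log(1/\delta))$ we can find, with
probability $1-\delta$, a condition of probability at least $(1-\gamma)\mu$ and
coefficients $a(x)$ whose conditional squared error is
\[
O\Big(n^{k/4}\log\frac{n}{\gamma\epsilon\mu}\Big)\cdot\epsilon .
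\]
\end{theorem}

With varying coefficients, a factor $O(n^k)$ is easy: fit each term separately
and keep the terms that fit well. The content of Theorem~\ref{thm:any} is the
smaller factor. It is below the $\tilde{O}(n^{k/2})$ known for sparse
rules~\cite{hjlw19}, and below the roughly $n^{k/3}$ that follows from
\cite{abs10,cmv23} when the rule is given in advance.

\begin{theorem}[Independent attributes]\label{thm:prod}
If in addition $x_1,\ldots,x_n$ are independent, with arbitrary unknown biases,
then the conditional squared error can be made at most $(1+\gamma)\epsilon$, in
time $n^{O(k\log^2(2k)/\gamma)}\cdot\poly(d,1/\mu,1/\epsilon,\log(1/\delta))$.
\end{theorem}

Here $y$ and $z$ may depend on $x$ and on each other in any way. The exponent
does not depend on $\mu$ or $\epsilon$, so we obtain a polynomial-time
approximation scheme even for rare segments.

Both theorems come from one algorithm, which never searches for the promised
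rule. Call $G$ an {\em inner approximation} of $c$ if $G(x)=0$ whenever $c(x)=0$.
Let $r$ be the residual of our model and $r^*$ that of the promised rule.
Expanding $c\cdot(r^*-Gr)^2\geq 0$ gives
\[
c\cdot(r^*)^2\ \geq\ (2G-G^2)\,r^2+2G\,r\,(r^*-r).
\]
If $G$ lies in the span of a small dictionary, local search makes the last term
negligible in expectation, for every linear rule at once. The same search finds
a score $v$ that can stand in for $r^2$. The regression problem thus becomes a
question about unions of events: how much of an arbitrary union can be captured
by $2G-G^2$, with $G$ from a dictionary fixed in advance? We show that a
$\tilde\Omega(N^{-1/4})$ fraction can be captured for any $N$ events under any
measure, and that nearly all of a $k$-DNF can be captured under a product measure.

\subsection{Related work}

Hainline, Juba, Le and Woodruff~\cite{hjlw19} obtained probability
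$(1-\gamma)\mu$ and blow-up $\tilde{O}(n^{k/2})$ for rules of constant sparsity.
They enumerate candidate rules and run the condition search of Zhang, Mathew and
Juba~\cite{zmj17} on each. Calderon et al.~\cite{cjllr20} handle dense rules when
the terms of the condition induce similar covariances, and Juba and
Liang~\cite{jl22} do so under other distributional assumptions. In both, the
blow-up is roughly linear in the number of terms. All of these algorithms return
a $k$-DNF and a single vector, so their output is simpler than ours.

For a fixed rule, finding the condition is closely related to agnostic learning
of disjunctions over $N$ terms and to partial red-blue set cover. Awasthi, Blum
and Sheffet~\cite{abs10} achieve a factor close to $N^{1/3}$ for the former.
Chlamt\'a\v{c}, Makarychev and Vakilian~\cite{cmv23} achieve $\tilde{O}(N^{1/3})$
for the latter. The trade-off of Diakonikolas, Kane and Ren~\cite{dkr25} gives
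factor $\alpha$ in time $2^{\tilde{O}(N^{1/3}\alpha^{-2/3})}$, which is
$2^{\tilde{O}(N^{1/6})}$ at $\alpha=N^{1/4}$. We borrow from this line of work
the idea of setting aside points that satisfy many terms.

Our local search is a form of multicalibration~\cite{hkrr18}, and in particular
of moment multicalibration~\cite{jlprv21}. Rejecting points by thresholding a
variance estimate is also known~\cite{zdh20}. Calibrating directly against all
$k$-DNFs would require an agnostic learner for them, which inner approximations
let us avoid.

The passage from $G$ to $2G-G^2$ is due to Bazzi~\cite{bazzi09}; see also
Razborov~\cite{razborov09}. Their approximations have additive error and a degree
that grows with the number of terms. Polynomial regression under product
distributions~\cite{bow10} also has additive error. Applied to our problem, these
bounds give a degree that grows with $1/\mu$. We need relative error at a fixed
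degree.

\section{Problem definition and background}\label{sec:def}

We assume that $n\geq2$, that $\|y\|\leq 1$ and $|z|\leq 1$, and that the promised
rule has $\|a^*\|\leq 1$, in the Euclidean norm. A bound $B\geq1$ on all three
reduces to this case if we divide $y$ and $a^*$ by $B$ and $z$ by $B^2$. Running
times count arithmetic operations.

A {\em condition} is a function $s:\{0,1\}^n\to[0,1]$, which gives the
probability of accepting $x$. For a coefficient map $a:\{0,1\}^n\to\bbR^d$, put
\[
\err(a\mid s)=\frac{\bbE[s(x)(\ip{a(x)}{y}-z)^2]}{\bbE[s(x)]}.
\]

\begin{definition}[Conditional regression with varying coefficients]
We are given $\mu,\epsilon,\gamma,\delta\in(0,1)$ and examples from a
distribution for which some $k$-DNF $c$ and vector $a^*$ have $\bbE[c]\geq\mu$
and $\err(a^*\mid c)\leq\epsilon$. To solve the task with {\em blow-up} $\beta$
is to find, with probability $1-\delta$, efficiently evaluable $s$ and $a$ such
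that
\begin{compactenum}
\item $\bbE[s]\geq(1-\gamma)\mu$ and
\item $\err(a\mid s)\leq\beta\epsilon$.
\end{compactenum}
\end{definition}

We let the coefficients vary because of the familiar hardness of finding a large
consistent set of linear constraints. Take a graph on $[n]$ with $d$ edges and no
isolated vertices. Draw a uniform vertex $i$ and a uniform edge $e$ at $i$. Let
$x$ and $y$ be their indicator vectors, and let $z$ be $1/d$ or $-1/d$ according
as $i$ is the smaller or larger end of $e$. An independent set $I$ gives a
$1$-DNF of probability $|I|/n$ with an exact rule. If a Boolean condition accepts
both ends of an edge, every single vector has error at least $(nd)^{-2}$ on it.
Taking $\epsilon$ small, we see that an algorithm returning a single vector with
any $\poly(n,d)$ blow-up would approximate maximum independent set, which is
NP-hard~\cite{zuckerman07}.

Let $T_1,\ldots,T_N$ be the terms of at most $k$ literals, so $N\leq(2n+1)^k$.
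For a measure $\nu$ on $\{0,1\}^n$ we write $\nu(f)=\sum_x\nu(x)f(x)$. The
following two lemmas supply our inner approximations. They are proved in
Section~\ref{sec:inner}.

\begin{lemma}[Inner approximation under any measure]\label{lem:any}
Let $0<\eta\leq M$, and let $\nu$ be an explicitly given measure of total mass at
most $M$. Put
\[
L=\lceil\log_2(4NM/\eta)\rceil,\qquad Q=\lceil N^{1/4}\rceil,\qquad\alpha=16LQ.
\]
In polynomial time we can construct a set $\Psi(\nu)$ of $O(L^2N^2)$ functions
$\{0,1\}^n\to[0,1]$, each computed by $\poly(N,L)$ arithmetic operations and
comparisons, with the following property. Every $k$-DNF $c$ has an inner
approximation $G=\sum_{\psi\in\Psi(\nu)}\lambda_\psi\psi$ with
$\sum_\psi|\lambda_\psi|\leq N^2$ and
\[
\nu(2G-G^2)\geq(\nu(c)-\eta)/\alpha .
\]
\end{lemma}

\begin{lemma}[Inner approximation under a product measure]\label{lem:prod}
For $\zeta\in(0,1)$ there is an integer $\ell=O(k\log^2(2k)/\zeta)$ with the
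following property. Under any product distribution on $\{0,1\}^n$, every $k$-DNF
$c$ has an inner approximation $g$ with
\[
\bbE[(c-g)^2]\leq\zeta\,\bbE[c],
\]
and $g$ is a linear combination of terms of at most $\ell$ literals whose
coefficients have absolute values summing to at most $(4n+2)^\ell$.
\end{lemma}

\section{An algorithm for conditional dense linear regression}\label{sec:alg}

We write $\hE$ for the average over a sample of $m$ examples. Let
$\eta=\gamma\epsilon\mu/24$ and $M=13/\eta$. For an example and a vector
$b\in\bbR^d$, define the regularized residual and loss
\[
r(b)=\big(z-\ip{b}{y},\ \sqrt{\eta}\,b\big)\in\bbR^{d+1},\qquad
\mathcal{L}(b)=\|r(b)\|^2 .
\]
We abbreviate $\mathcal{L}(a(x))$ to $\mathcal{L}(a)$. Given a score
$v:\{0,1\}^n\to[0,M]$, the algorithm uses one of two dictionaries $\Psi$.
\begin{enumerate}
\item[(i)] {\em Arbitrary distributions.} Let $\nu(f)=\hE[vf]$ and take
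$\Psi=\Psi(\nu)$ and $\alpha$ from Lemma~\ref{lem:any}. Put $\Lambda=N^2$.
\item[(ii)] {\em Independent attributes.} Take $\ell$ from Lemma~\ref{lem:prod}
with $\zeta=\gamma/8$. Let $t_\theta(x)$ be $1$ if $v(x)\leq\theta$ and
$\theta/v(x)$ otherwise. Let $\Psi$ consist of the products $t_\theta T$, where
$T$ is a term of at most $\ell$ literals and $\theta$ is in the grid $\Theta$
below. Put $\alpha=1$ and $\Lambda=(4n+2)^\ell$.
\end{enumerate}
In both cases, let $\tau=\eta/(5d\Lambda^2)$, and let $\Theta$ be the set of
multiples of $\tau^2/(4M)$ in $[0,M]$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$m$ examples $(x,y,z)$.}
\Output{A coefficient map $a$ and a score $v$, stored as a list of updates.}
\Begin{
Put $a\equiv 0$ and $v\equiv 0$.\;
\While{true}{
  Build the dictionary $\Psi$ for the current $v$.\;
  Put $\Phi=\Psi\cup\{\psi\psi':\psi,\psi'\in\Psi\}\cup
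      \{\one[v\leq\theta]:\theta\in\Theta\}$.\;
  \uIf{$\hE[\phi\cdot(\mathcal{L}(a)-v)]>\tau$ for some $\phi\in\pm\Phi$}{
    Replace $v$ by $v+\tau\phi$, clipped to $[0,M]$ and rounded down to
    $\Theta$.\;}
  \uElseIf{$\hE[\psi\ip{\nabla\mathcal{L}(a)}{u}]>\tau$ for some $\psi\in\Psi$ and
    $u\in\{\pm e_1,\ldots,\pm e_d,\pm a\}$}{
    Replace $a$ by $a-(\tau\eta/16)\,\psi u$.\;
    Halve $a(x)$ at every $x$ with $\|a(x)\|^2>4/\eta$.\;}
  \Else{\Return{$a$ and $v$.}}
}}
\caption{Fit-and-score}\label{alg}
\end{algorithm}

For $q\in(0,1]$, let $\theta\in\Theta$ be least such that $v\leq\theta$ on at
least a $q$ fraction of the sample. Let $s_q$ be the condition that is $1$ where
$v<\theta$, is $0$ where $v>\theta$, and is constant where $v=\theta$, with the
constant chosen so that $\hE[s_q]=q$.

\begin{theorem}[Full statement of Theorems~\ref{thm:any} and~\ref{thm:prod}]
\label{thm:full}
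In either case (i) or case (ii), Algorithm~\ref{alg} uses
$\poly(\Lambda,d,1/\eta,\log(1/\delta))$ examples and time, and with probability
$1-\delta$ its output satisfies the following. For every $q\in[\mu,1]$, the
condition $s=s_{(1-\gamma/4)q}$ has $\bbE[s]\geq(1-\gamma)q$, and
\[
\err(a\mid s)\leq(1+\gamma)\,\alpha\cdot\max\{\epsilon,\ \err(a^*\mid c)\}
\]
for every $k$-DNF $c$ with $\bbE[c]\geq q$ and every $a^*$ with $\|a^*\|\leq1$.
\end{theorem}

\begin{proof}
We first analyze the algorithm on the sample, and then pass to the distribution.

\paragraph{Termination.}
Let $R=2/\sqrt\eta$. We have $\|a(x)\|\leq R$ after each iteration, since a step
leaves the norm at most $2R$ and we then halve it if necessary. Hence
$0\leq\mathcal{L}(a)\leq(1+R)^2+4\leq M$.

Halving never increases the loss of an example. Indeed, if $\|b\|>R$ then
$\mathcal{L}(b/2)\geq1\geq\mathcal{L}(0)$, so by convexity
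$\mathcal{L}(b)\geq2\mathcal{L}(b/2)-\mathcal{L}(0)\geq\mathcal{L}(b/2)$.
The step size is $\sigma=\tau\eta/16=\tau/(4R^2)$, and $\|u\|\leq R$, so
\[
\mathcal{L}(a-\sigma\psi u)\leq
\mathcal{L}(a)-\sigma\psi\ip{\nabla\mathcal{L}(a)}{u}+2\sigma^2R^2 .
\]
Thus each update of $a$ lowers $\hE[\mathcal{L}(a)]$ by at least
$\tau^2/(8R^2)$. This quantity starts at most $1$, so there are at most
$8R^2/\tau^2$ such updates.

While $a$ is fixed, adding $\tau\phi$ to $v$ lowers $\hE[(\mathcal{L}(a)-v)^2]$
by at least $\tau^2$. Clipping does not raise it, and rounding raises it by at
most $2M\cdot\tau^2/(4M)=\tau^2/2$. So there are at most $2M^2/\tau^2$
consecutive updates of $v$. The number of iterations is therefore
$\poly(\Lambda,d,1/\eta)$, independently of $m$, and each takes polynomial time.

\paragraph{Completeness part 1: Comparing with every rule.}
Fix $c$ and $a^*$, and put $\widehat{W}=\hE[c\cdot(\ip{a^*}{y}-z)^2]$. Let $G$ be
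any inner approximation of $c$ that is a combination of the final dictionary with
absolute coefficients summing to at most $\Lambda$. We claim that
\begin{equation}\label{eq:key}
\hE[v\,(2G-G^2)]\leq\widehat{W}+2\eta .
\end{equation}
Since $r$ is affine,
$2\ip{r(a)}{r(a^*)}=2\mathcal{L}(a)+\ip{\nabla\mathcal{L}(a)}{a^*-a}$. Expanding
$c\,\|r(a^*)-Gr(a)\|^2\geq0$ and using $cG=G$, we obtain for every example
\[
c\,\mathcal{L}(a^*)\geq(2G-G^2)\,\mathcal{L}(a)+G\ip{\nabla\mathcal{L}(a)}{a^*-a}.
\]
The left side has average at most $\widehat{W}+\eta$. Since neither update
applies when the algorithm stops,
\[
\big|\hE[(2G-G^2)(\mathcal{L}(a)-v)]\big|\leq(2\Lambda+\Lambda^2)\tau,\qquad
\big|\hE[G\ip{\nabla\mathcal{L}(a)}{a^*-a}]\big|\leq\Lambda(d+1)\tau .
\]
These errors sum to at most $5d\Lambda^2\tau=\eta$, which proves~\eqref{eq:key}.

\paragraph{Completeness part 2: Finding a condition of small score.}
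In case (i), put $\kappa=0$. In case (ii), let $g$ be given by
Lemma~\ref{lem:prod} for $c$ and the true distribution of $x$, and put
$\kappa=\hE[(c-g)^2]$. Let $q^*=\hE[c]-\kappa$, and suppose that $q^*>0$. We
claim that
\begin{equation}\label{eq:score}
\hE[s_{q'}v]\leq\frac{q'}{q^*}\,\alpha\,(\widehat{W}+3\eta)
\qquad\text{for all }q'\in(0,q^*].
\end{equation}
Among all conditions of empirical mean $q'$, the threshold $s_{q'}$ minimizes
$\hE[sv]$. Comparing it with $(q'/q^*)s_{q^*}$, we see that it suffices to treat
$q'=q^*$.

In case (i), $\hE[s_{q^*}v]\leq\hE[cv]=\nu(c)$. By Lemma~\ref{lem:any}
and~\eqref{eq:key}, this is at most $\alpha(\widehat{W}+2\eta)+\eta$.

In case (ii), let $\theta$ be the threshold of $s_{q^*}$, and put
$v_\theta=\min\{v,\theta\}=vt_\theta$. Take $G=t_\theta g$. Then
\[
v(2G-G^2)=v_\theta(2g-t_\theta g^2)\geq v_\theta(2g-g^2)
=v_\theta\big(c-(c-g)^2\big),
\]
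so~\eqref{eq:key} gives $\hE[cv_\theta]\leq\widehat{W}+2\eta+\theta\kappa$. On the
other hand, $(c-s_{q^*})(v_\theta-\theta)\geq0$ pointwise, because $s_{q^*}=1$
wherever $v_\theta<\theta$. Therefore
\[
\hE[cv_\theta]\geq\hE[s_{q^*}v_\theta]+\theta(\hE[c]-q^*)
=\hE[s_{q^*}v]+\theta\kappa .
\]
The terms $\theta\kappa$ cancel, and~\eqref{eq:score} follows.

\paragraph{Soundness: Generalization bounds.}
We use a theorem of Goldberg and Jerrum~\cite{gj95}: if membership in a class of
sets with $Y$ real parameters is decided by a program using at most $Y$
arithmetic operations and comparisons, then the class has VC-dimension $O(Y^2)$.

Consider the functions
\[
c,\qquad c\cdot(\ip{a^*}{y}-z)^2,\qquad\one[v\leq\theta],\qquad
\one[v\leq\theta]\,(\ip{a(x)}{y}-z)^2,
\]
over all $c$, $a^*$, $\theta$, and all possible outputs $(a,v)$. They take values
in $[0,M]$. We evaluate $a$ and $v$ by replaying the updates, treating the numbers
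computed from the sample as parameters. So for some $Y=\poly(\Lambda,d,1/\eta)$
that does not depend on $m$, every set $\{f>t\}$, with $f$ one of these
functions, is decided by one of at most $2^Y$ such programs. These sets form a
class of VC-dimension $O(Y^2)$.

By the uniform convergence theorem~\cite[Theorem 6.8]{ssbd14}, with
$m=O((M/\eta)^2(Y^2+\log(1/\delta)))$ examples all of their empirical
probabilities are accurate to within $\eta/M$, with probability $1-\delta/2$.
Integrating over $t\in[0,M]$ shows that $|\hE[f]-\bbE[f]|\leq\eta$ for every such
$f$. In case (ii) we also apply Hoeffding's inequality to the at most $2^N$
functions $(c-g)^2$, each bounded by $(1+\Lambda)^2$. With
$m=O(\Lambda^4(N+\log(1/\delta))/\eta^2)$ examples, with probability
$1-\delta/2$ we have $\kappa\leq(\gamma/8)\bbE[c]+\eta$ for every $c$. Assume
that these events hold.

Each $s_{q'}$ is a convex combination of functions $\one[v\leq\theta]$ and the
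zero function. For $s=s_{(1-\gamma/4)q}$, it follows that
\[
\bbE[s]\geq(1-\gamma/4)q-\eta\geq(1-\gamma/3)q,
\]
and, since the functions $\one[v\leq\theta]$ are in $\Phi$, that
\[
\bbE[s\cdot(\ip{a(x)}{y}-z)^2]\leq\hE[s\,\mathcal{L}(a)]+\eta\leq\hE[sv]+2\eta .
\]
Now let $P=\bbE[c]\geq q$ and $e=\max\{\epsilon,\err(a^*\mid c)\}$. Then
$\widehat{W}\leq eP+\eta$ and $q^*\geq(1-\gamma/8)P-2\eta\geq(1-\gamma/4)P$.
By~\eqref{eq:score},
\[
\hE[sv]+2\eta\leq\frac{q}{P}\,\alpha(eP+4\eta)+2\eta\leq\alpha(eq+6\eta)
\leq(1+\gamma/4)\,\alpha eq .
\]
Dividing by $\bbE[s]$ and using $(1+\gamma/4)/(1-\gamma/3)\leq1+\gamma$ completes
the proof.
\end{proof}

\section{Constructing the inner approximations}\label{sec:inner}

Write $c=\bigvee_{i\in S}T_i$. For $i\in S$, let $F_i$ indicate that $T_i$ is the
first true term of $c$, and let $F_i=0$ for $i\notin S$. The $F_i$ have disjoint
supports, $F_i\leq T_i$, and $\sum_iF_i=c$.

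\subsection{Arbitrary measures: proof of Lemma~\ref{lem:any}}

A weighted sum of the terms of $c$ is a good inner approximation unless these
terms overlap heavily. In that case some term is correlated with much of $c$, and
we can use its correlations to let each point choose among the terms it
satisfies. This in turn can fail if the term is also correlated with many terms
outside $c$. We therefore first trim away the highly correlated part of each
term. If trimming removes much of $c$, a quadratic function captures the removed
part well enough.

\paragraph{The dictionary.}
Run the following procedure for each $w\in\{M2^{-j}:0\leq j\leq L\}$. Initially
every index $i$ is {\em open}, and $E_i=T_i$. In round $t=0,\ldots,L-1$, let $I$
be the set of open indices, and put $p=M2^{-t}$ and $\rho=8LNp/w$. For $i\in I$
define
\[
B_i=E_i\cdot\one\Big[\sum_{j\in I}E_j\leq\rho\Big],\qquad
h_i=\frac{1}{\rho p}\sum_{j\in I}\nu(B_iB_j)\,B_j,\qquad
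C_i=B_i\cdot\one[h_i\leq1/Q].
\]
Let $J=\{i\in I:\nu(C_i)>p/2\}$. For $i,j\in J$ define
\[
\beta_{ij}=\frac{\nu(C_iC_j)}{p},\qquad
Z_i=\sum_{j\in J}\beta_{ij}^2C_j,\qquad
\psi_{ij}=\frac{\beta_{ij}^2C_j}{Z_i},
\]
where $0/0=0$. Add to $\Psi(\nu)$ the functions $B_iB_j$ for $i,j\in I$, and $C_j$
and $\psi_{ij}$ for $i,j\in J$. Then close the indices in $J$, and replace $E_i$
by $C_i$ for those that stay open.

The size and cost of the dictionary are as claimed. By induction, every open
index has $\nu(E_i)\leq p$ at the start of each round.

Let $u=\nu(c)$. If $u\leq\eta$ we take $G=0$. Otherwise, fix the run with
$u/2<w\leq u$. We show that one of three candidates has $\nu(2G-G^2)\geq u/\alpha$.
Each candidate is a combination of at most $N^2$ dictionary functions with
coefficients in $[0,1]$, and each function used vanishes outside some term of $c$.

\paragraph{First candidate: trimming removes much of $c$.}
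In any round, consider
\[
G=\frac{1}{\rho p}\sum_{i\in I\cap S}\sum_{j\in I}\nu(F_iB_j)\,B_iB_j .
\]
If $\rho<1$, all the $B_i$ vanish and $G=0$. Otherwise the coefficients are at
most $1/\rho\leq1$. We have $\sum_i\nu(F_iB_j)\leq\nu(B_j)\leq p$, and
$\sum_{j\in I}B_j\leq\rho$ pointwise. Hence $0\leq G\leq1$, and
\[
\nu(2G-G^2)\geq\nu(G)=\sum_{i\in I}\nu(F_ih_i).
\]
If this sum is at least $u/(8LQ)$ in some round, we are done.

Otherwise, in every round the two trimming steps satisfy
\begin{align*}
\sum_{i\in I}\nu(F_i(E_i-B_i))&\leq
\nu\Big(\one\Big[\sum_{j\in I}E_j>\rho\Big]\Big)\leq\frac{Np}{\rho}
\leq\frac{u}{8L},\\
\sum_{i\in I}\nu(F_i(B_i-C_i))&\leq Q\sum_{i\in I}\nu(F_ih_i)\leq\frac{u}{8L}.
\end{align*}
Of the initial mass $\sum_i\nu(F_iT_i)=u$, trimming thus removes at most $u/4$ in
all. The indices that are never closed retain at most $NM2^{-L}\leq\eta/4\leq u/4$.
So in some round, writing $f_j=\nu(F_jC_j)\leq p$, we have
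\[
u':=\sum_{j\in J}f_j\geq\frac{u}{2L}.
\]
Fix this round, and put $K_i=\frac1p\sum_{j\in J}f_j\beta_{ij}$ for $i\in J$.

\paragraph{Second candidate: the trimmed terms overlap little.}
Suppose that $K_i\leq Q$ for all $i\in J$. Let $H=\sum_{j\in J\cap S}(f_j/p)C_j$.
Then $\nu(H)\geq u'/2$ and $\nu(H^2)=\sum_{i\in J}f_iK_i\leq Qu'$. For $G=H/(2Q)$,
\[
\nu(2G-G^2)\geq\frac{u'}{2Q}-\frac{u'}{4Q}\geq\frac{u}{8LQ}.
\]

\paragraph{Third candidate: one trimmed term overlaps much of $c$.}
Suppose that $K_i>Q$ for some $i\in J$. Since $C_j\leq B_j$ for all $j$, and
$h_i\leq1/Q$ on $C_i$,
\[
\sum_{j\in J}\beta_{ij}^2\leq\frac{1}{p^2}\sum_{j\in I}\nu(B_iB_j)\,\nu(C_iB_j)
=\frac{\rho}{p}\,\nu(C_ih_i)\leq\frac{\rho}{Q}.
\]
Thus $\nu(Z_i)\leq p\rho/Q$. Let $G=\sum_{j\in J\cap S}\psi_{ij}$, which takes
values in $[0,1]$, and let $X=\sum_{j\in J}\beta_{ij}F_jC_j$. Because the $F_j$
have disjoint supports,
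\[
X^2=\sum_{j\in J}\beta_{ij}^2F_jC_j\leq GZ_i .
\]
Also $\nu(X)=pK_i>pQ$. By the Cauchy--Schwarz inequality,
$\nu(X)^2\leq\nu(G)\nu(Z_i)$. Using $N\leq Q^4$, we conclude that
\[
\nu(2G-G^2)\geq\nu(G)\geq\frac{Q^3p}{\rho}=\frac{Q^3w}{8LN}\geq\frac{u}{16LQ},
\]
which proves the lemma.\hfill$\blacksquare$

\medskip
The proof uses nothing about terms. Lemma~\ref{lem:any}, and with it
Theorem~\ref{thm:any}, holds for unions of any $N$ efficiently evaluable events.

\subsection{Product measures: proof of Lemma~\ref{lem:prod}}

Norms and inner products in this section are those of $L^2$ of the product
distribution. Let $\mathsf{E}_j$ average a function over its $j$th coordinate. For
$B\subseteq[n]$, let
\[
\Pi_B=\prod_{j\in B}(1-\mathsf{E}_j)\prod_{j\notin B}\mathsf{E}_j .
\]
These are mutually orthogonal projections that sum to the identity, and $\Pi_Bf$
depends only on the coordinates in $B$. Let $V_i$ be the set of variables of
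$T_i$, and let $P=\bbE[c]$. We cut off the high degrees of each $F_i$, counting
only variables outside $V_i$. This preserves its support. If the cutoff is smooth,
the effect on the sum is close to that of a single cutoff applied to $c$.

\paragraph{The cutoff.}
We use the classical convolution of boxes of decreasing
widths~\cite[Section 1.3]{hormander}. Let $H_k=\sum_{j=1}^k1/j$, and put
\[
t=\lceil4k/\zeta\rceil,\qquad b=48kH_k/\zeta,\qquad b_j=\lceil b/j\rceil,\qquad
\ell=t+\sum_{j=1}^kb_j .
\]
Since $t+k\leq6k/\zeta\leq bH_k/8$, we have $\ell\leq\frac98bH_k$. This is
$O(k\log^2(2k)/\zeta)$, and it gives
\begin{equation}\label{eq:ratio}
4\ell k/b^2\leq\zeta/9 .
\end{equation}
Let $U_j$ be independent and uniform on $\{0,\ldots,b_j-1\}$. For integers $l$,
define
\[
\varphi(l)=\Pr[l\leq t+U_1+\cdots+U_k],\qquad
\Delta\varphi(l)=\varphi(l-1)-\varphi(l).
\]
Then $\varphi(l)=1$ for $l\leq t$ and $\varphi(l)=0$ for $l>\ell-k$. So
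$\Delta^j\varphi(l)=0$ whenever $j\leq k$ and $l>\ell$. The function $\varphi$ is
a unit step convolved with the laws of the $U_j$, and $\Delta$ applied to the law
of $U_j$ has total absolute mass $2/b_j$. Applying one difference to each of the
first $j$ factors gives
\begin{equation}\label{eq:diff}
|\Delta^j\varphi|\leq2^jj!/b^j\qquad(1\leq j\leq k).
\end{equation}

\paragraph{The approximation.}
Define
\[
g=\sum_{i\in S}\ \sum_{B\subseteq[n]}\varphi(|B\setminus V_i|)\,\Pi_BF_i .
\]
Summing first over $B\cap V_i$, we see that the operator
$\sum_B\varphi(|B\setminus V_i|)\Pi_B$ is a polynomial in the $\mathsf{E}_j$ with
$j\notin V_i$. It therefore commutes with multiplication by $T_i$. As
$F_i=T_iF_i$, the $i$th summand vanishes wherever $T_i=0$, and $g$ is an inner
approximation of $c$.

Only sets with $|B|\leq\ell$ contribute. Each $\Pi_B$ is a signed sum of
$2^{|B|}$ averaging operators, and $\sum_iF_i\leq1$, so $|\Pi_Bg|\leq2^\ell$
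pointwise. Write $\Pi_Bg$ as a combination of the terms on exactly the variables
$B$, with its values as the coefficients. There are at most $(2n+1)^\ell$ terms in
all, so the absolute coefficients sum to at most $(4n+2)^\ell$.

\paragraph{The error.}
Newton's formula $\varphi(l-l')=\sum_j\binom{l'}{j}\Delta^j\varphi(l)$ gives
\[
\varphi(|B\setminus V_i|)=\sum_{A\subseteq B\cap V_i}\Delta^{|A|}\varphi(|B|).
\]
Let $c_A=\sum_{i:\,A\subseteq V_i}F_i$. Then $g=g_0+\cdots+g_k$, where
\[
g_j=\sum_{|B|\leq\ell}\Delta^j\varphi(|B|)\sum_{A\subseteq B,\ |A|=j}\Pi_Bc_A .
\]
Each $c_A$ is Boolean, so
$\sum_{|A|=j}\|c_A\|^2=\sum_i\binom{|V_i|}{j}\bbE[F_i]\leq\binom kjP$. For
$j\geq1$, apply orthogonality to the outer sum and the Cauchy--Schwarz inequality
to the inner sum. With~\eqref{eq:diff} and~\eqref{eq:ratio}, this gives
\[
\|g_j\|^2\leq\Big(\frac{2^jj!}{b^j}\Big)^2\binom\ell j\sum_{|A|=j}\|c_A\|^2
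\leq\Big(\frac{4\ell k}{b^2}\Big)^jP\leq(\zeta/9)^jP .
\]
Hence $\sum_{j\geq1}\|g_j\|\leq\frac12\sqrt{\zeta P}$.

Finally, $g_0=\sum_B\varphi(|B|)\Pi_Bc$. The quantity $\ip{c}{(1-\mathsf{E}_j)c}$
is the probability that $c$ is true and becomes false when $x_j$ is resampled.
This requires $j$ to be one of the at most $k$ variables of the first true term.
Thus
\[
\|c-g_0\|^2\leq\frac1t\sum_B|B|\,\|\Pi_Bc\|^2
=\frac1t\sum_{j=1}^n\ip{c}{(1-\mathsf{E}_j)c}\leq\frac{kP}{t}\leq\frac{\zeta P}{4}.
\]
By the triangle inequality, $\|c-g\|\leq\sqrt{\zeta P}$.\hfill$\blacksquare$

\section{Challenge: subpolynomial blow-up for every distribution}

The main gap that we leave is between Theorems~\ref{thm:any} and~\ref{thm:prod}.
We have not removed the polynomial blow-up for arbitrary distributions, and we do
not claim that the exponent $1/4$ is optimal. Under the hypergraph
Dense-vs-Random conjecture, red-blue set cover with $N$ sets cannot be
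approximated with an exponent below $1/4$~\cite{cmv23}. But that bound concerns
algorithms that return a union of the given sets, and ours does not.

The proof of Theorem~\ref{thm:full} uses the value of $\alpha$ only through
Lemma~\ref{lem:any}. A better dictionary would therefore immediately give a better
algorithm for dense regression. This suggests the following question. For each
$\xi>0$, any $N$ events and any measure $\nu$, can we efficiently construct a
dictionary of polynomial size such that every union $c$ of the events has an inner
approximation $G$ in its span, with polynomially bounded coefficients and
$\nu(2G-G^2)\geq N^{-\xi}\nu(c)$?

\begin{thebibliography}{99}

\bibitem{abs10}
Pranjal Awasthi, Avrim Blum, and Or Sheffet.
Improved guarantees for agnostic learning of disjunctions.
In {\em Proc. 23rd COLT}, pages 359--367, 2010.

\bibitem{bazzi09}
Louay Bazzi.
Polylogarithmic independence can fool DNF formulas.
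{\em SIAM J. Comput.}, 38(6):2220--2272, 2009.

\bibitem{bow10}
Eric Blais, Ryan O'Donnell, and Karl Wimmer.
Polynomial regression under arbitrary product distributions.
{\em Machine Learning}, 80:273--294, 2010.

\bibitem{cjllr20}
Diego Calderon, Brendan Juba, Sirui Li, Zongyi Li, and Lisa Ruan.
Conditional linear regression.
In {\em Proc. AISTATS}, 2020. arXiv:1806.02326.

\bibitem{cmv23}
Eden Chlamt\'a\v{c}, Yury Makarychev, and Ali Vakilian.
Approximating red-blue set cover and minimum monotone satisfying assignment.
In {\em Proc. APPROX}, 2023. arXiv:2302.00213.

\bibitem{dkr25}
Ilias Diakonikolas, Daniel M. Kane, and Lisheng Ren.
Faster algorithms for agnostically learning disjunctions and their implications.
arXiv:2504.15244, 2025.

\bibitem{gj95}
Paul W. Goldberg and Mark R. Jerrum.
Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by
real numbers.
{\em Machine Learning}, 18:131--148, 1995.

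\bibitem{hjlw19}
John Hainline, Brendan Juba, Hai S. Le, and David Woodruff.
Conditional sparse $\ell_p$-norm regression with optimal probability.
In {\em Proc. AISTATS}, 2019. arXiv:1806.10222.

\bibitem{hkrr18}
\'Ursula H\'ebert-Johnson, Michael P. Kim, Omer Reingold, and Guy N. Rothblum.
Multicalibration: Calibration for the (computationally-identifiable) masses.
In {\em Proc. ICML}, 2018.

\bibitem{hormander}
Lars H\"ormander.
{\em The Analysis of Linear Partial Differential Operators I}.
Springer, 1983.

\bibitem{juba17}
Brendan Juba.
Conditional sparse linear regression.
In {\em Proc. ITCS}, 2017. arXiv:1608.05152.

\bibitem{jl22}
Brendan Juba and Leda Liang.
Conditional linear regression for heterogeneous covariances.
In {\em Proc. AISTATS}, 2022. arXiv:2111.07834.

\bibitem{jlprv21}
Christopher Jung, Changhwa Lee, Mallesh Pai, Aaron Roth, and Rakesh Vohra.
Moment multicalibration for uncertainty estimation.
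In {\em Proc. COLT}, 2021.

\bibitem{razborov09}
Alexander Razborov.
A simple proof of Bazzi's theorem.
{\em ACM Trans. Comput. Theory}, 1(1), 2009.

\bibitem{ssbd14}
Shai Shalev-Shwartz and Shai Ben-David.
{\em Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem{zdh20}
Ahmed Zaoui, Christophe Denis, and Mohamed Hebiri.
Regression with reject option and application to $k$NN.
In {\em Proc. NeurIPS}, 2020.

\bibitem{zmj17}
Mengxue Zhang, Tushar Mathew, and Brendan Juba.
An improved algorithm for learning to perform exception-tolerant abduction.
In {\em Proc. AAAI}, 2017.

\bibitem{zuckerman07}
David Zuckerman.
Linear degree extractors and the inapproximability of Max Clique and Chromatic
Number.
{\em Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}
\end{document}
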